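# On the Limits of Sample Reuse for Adaptive Low-Sensitivity k-wise Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper proves a lower bound on the number $n$ of samples needed to answer $M$ adaptively chosen $k$-wise statistical queries of sensitivity $1/k$, with tolerance $\tau$, over a domain $X$. Suppose that $48\ln n\le k\le n$, that $|X|\ge n^{18}$, and that $\tau$ lies between $k^{-1/2}$ and a small constant. We show that every accurate mechanism satisfies
$$n-k+\tau k\ \ge\ \tilde\Omega\Big(\sqrt{\min\{M,\,k\log|X|\}}\,\big/\,\tau\Big).$$
The case $k=n$ is the low-sensitivity model of Bassily et al. [1]. For $|X|\ge n^{18}$, the bound determines its sample complexity to be $\min\{\sqrt M/\tau^2,\ \log|X|/\tau^4\}$, up to logarithmic factors. Differentially private sample reuse is therefore optimal in that model, although it was recently shown to be suboptimal for unary queries. When $\tau$ is a small constant, $k$ is at least logarithmic in $M$, and $|X|$ is at least polynomial in $kM$, we also determine the sample complexity with $k$ independent of $n$: it is $\tilde\Theta\big(k+\sqrt{\min\{M,k\log|X|\}}\big)$.

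**Keywords:** Statistical queries · Sample reuse · Adaptive data analysis · Differential privacy

## 1 Introduction

We ask how far a single sample can be reused to answer adaptively chosen $k$-wise statistical queries. Such a query, studied by Feldman and Ghazi [6] as an extension of the model of Kearns [11], requests the expectation of a function of $k$ independent points. Reyzin and Tu [16] compare two ways of answering it. One cuts the sample into disjoint "pseudo-samples" of size $k$, and the other averages the query over all $k$-subsets. They point out that adding noise to the second method leads to the approach of Bassily et al. [1] for low-sensitivity queries. Our question is whether any method can do better than this approach.

We consider real-valued queries that change by at most $1/k$ when one argument changes. For $k=1$ these are the usual statistical queries. When $k$ equals the sample size $n$, they are the low-sensitivity queries of [1]. Building on Dwork et al. [4], Bassily et al. used differential privacy to answer $M$ adaptive queries of either kind from $\tilde O(\sqrt M/\tau^2)$ samples. They left open whether their bounds are optimal.

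For $k=1$ they are not. Gribelyuk et al. [8] recently gave a better mechanism, whose rate meets the lower bounds of [9, 12, 20] up to logarithms. To our knowledge, those unary bounds were also the best ones known against arbitrary mechanisms for low-sensitivity queries. Stronger bounds required the answers to be close to the empirical averages as well as to the true ones. Under that assumption, Nissim et al. [15] proved a bound of order $\sqrt M/\tau^2$. For large $M$, Lyu and Talwar [12] proved one of order $\sqrt{\log|X|}/\tau^3$.

We show that for $k=n$ the private mechanisms are optimal, on domains of size at least $n^{18}$ and with no assumption on the mechanism. The table omits logarithmic factors.

| Queries | Sample complexity | Source |
|---|---|---|
| $k=1$ | $1/\tau^2+\min\{\sqrt M/\tau,\ \sqrt{\log\lvert X\rvert}/\tau^2\}$ | [8, 12, 20] |
| $k=n$, with $\lvert X\rvert\ge n^{18}$ | $\min\{\sqrt M/\tau^2,\ \log\lvert X\rvert/\tau^4\}$ | Theorem 2 |
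| small constant $\tau$, with $k\ge C\ln(2M)$ and $\lvert X\rvert\ge(2kM)^C$ | $k+\sqrt{\min\{M,\ k\log\lvert X\rvert\}}$ | Theorem 3 |

Both new rows follow from one inequality, Theorem 1, which treats the arity and the sample size as separate parameters. It identifies two costs of arity. First, a domain $X$ supports an attack with about $k\log|X|$ queries, compared with about $\log|X|$ unary queries at constant tolerance. Second, overfitting can be corrected only by a mechanism that has enough samples beyond the $k$ that one evaluation consumes.

Section 2 collects definitions and tools, and Section 3 gives the baseline upper bound. Section 4 proves the lower bound, and Section 5 compares the two.

## 2 Preliminaries

We begin with the queries and the notion of accuracy. Throughout, $n\ge k$, and $\|\cdot\|$ is the Euclidean norm. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides factors polynomial in $\log(nM/\tau)$.

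**Definition 1 (after Feldman and Ghazi [6] and Bassily et al. [1]).** *A $k$-wise statistical query is a function $\phi:X^k\to[0,1]$. Its value on a distribution $\mathcal D$ over $X$ is $\phi(\mathcal D)=\mathbb E_{\mathbf x\sim\mathcal D^k}[\phi(\mathbf x)]$. A function has sensitivity $\Delta$ if changing one argument changes it by at most $\Delta$. A $k$-wise query is low-sensitivity if it has sensitivity $1/k$.*

Any function of $k$ arguments with sensitivity $1/k$ takes values in an interval of length one. The range $[0,1]$ is therefore only a normalization.

**Definition 2 (Bassily et al. [1]).** *A mechanism receives $n$ independent samples from $\mathcal D$ and answers $M$ low-sensitivity $k$-wise queries in turn. The queries come from an analyst, who may know $\mathcal D$ and sees the earlier answers but not the sample. The mechanism is $\tau$-accurate if, for every $\mathcal D$ and every analyst, with probability at least $2/3$ each answer is within $\tau$ of the value of its query.*

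Neither party is computationally bounded, and the mechanism sees the full description of each query.

The upper bound uses two standard results about differential privacy; see [5] for the definition.

**Lemma 1 (Transfer Theorem, Bassily et al. [1]).** *Let $\tau,\beta\in(0,0.1)$. Suppose a mechanism answers adaptive queries $q:X^n\to\mathbb R$ of sensitivity $1/n$ and is $(\tau/64,\tau\beta/32)$-differentially private. Suppose also that, on each sample $S$, all its answers are within $\tau/8$ of $q(S)$ with probability at least $1-\tau\beta/16$. Then, for $S\sim\mathcal D^n$, all its answers are within $\tau$ of $\mathbb E_{S'\sim \mathcal D^n}[q(S')]$ with probability at least $1-\beta$.*

**Lemma 2 (Laplace mechanism and sparse vector, as in Dwork and Roth [5]).** *Let $H\le M$ and $\varepsilon,\delta,\beta\in(0,1/2)$. There is an $(\varepsilon,\delta)$-differentially private algorithm for adaptive queries of sensitivity $1/n$ that releases up to $H$ query values, and also compares up to $M$ query values with a threshold, stopping at the $H$-th positive outcome. With probability $1-\beta$, all values and comparisons are correct up to an error of*
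$$O\left(\frac{\sqrt{H\log(1/\delta)}\,\log(M/\beta)}{\varepsilon n}\right).$$

The lower bound uses two facts from probability and geometry.

**Lemma 3 (Stein [19]; see Bellec and Zhang [2]).** *Let $G\sim\mathcal N(0,I_m)$ and let $f:\mathbb R^m\to\mathbb R^m$ be Lipschitz, with Jacobian $Df$. Then $\langle G,f(G)\rangle-\operatorname{div}f(G)$ has mean zero and second moment*
$$\mathbb E\|f(G)\|^2+\mathbb E\operatorname{tr}\big(Df(G)^2\big).$$

**Lemma 4 (Kashin [10], Szarek [21]).** *There is an absolute constant $c_K\in(0,1]$ with the following property. With probability at least $1/2$, every vector $x$ in a uniformly random $m$-dimensional subspace of $\mathbb R^{2m}$ satisfies $\|x\|_1\ge c_K\sqrt{2m}\,\|x\|$.*

## 3 Baseline Reuse with Differential Privacy

The baseline adds privacy to the average over all $k$-subsets. On small domains it uses the median mechanism of Roth and Roughgarden [17]. The argument is that of [1]. We include it because the dependence on $k$ and $\tau$ matters here. For $k=n$ it gives the finite-domain rate $\log|X|/\tau^4$ quoted by Feldman and Steinke [7].

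**Proposition 1.** *There is an absolute constant $C$ such that, for $\tau<0.1$ and $k\ge C\ln(2M)/\tau^2$, a $\tau$-accurate mechanism exists whenever*
$$n\ge\max\left\{k,\ \frac{C\sqrt{\min\{M,\ 1+k\log_2|X|\}}}{\tau^2}\,\log^{3/2}\frac M\tau\right\}.$$

*Proof.* Let $U_\phi(S)$ be the average of $\phi$ over all ordered $k$-tuples of distinct sample positions. Its expectation is $\phi(\mathcal D)$. A given position occurs in a $k/n$ fraction of the tuples, so $U_\phi$ has sensitivity $1/n$. Releasing all $M$ values by Lemma 2 and applying Lemma 1 gives the bound involving $M$.

For the other bound, put $\gamma=\tau/48$ and use Lemma 2 with error $\gamma$ and $H=\lfloor k\log_2|X|\rfloor+1$. Maintain a set $V$, initially $X^k$. On query $\phi$, let $v$ be a median of $\phi$ on $V$, and compare $|v-U_\phi(S)|$ with $5\gamma$. If the outcome is negative, answer $v$. Otherwise release $U_\phi(S)$, and delete from $V$ every tuple whose value differs from the released answer by more than $2\gamma$.

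On the event of Lemma 2, every answer is within $6\gamma=\tau/8$ of $U_\phi(S)$. At a positive outcome the median is at least $3\gamma$ from the released answer, so at least half of $V$ is deleted.

It remains to see that some tuple is never deleted. Draw $\mathbf x$ by sampling $k$ positions of $S$ without replacement. The Doob martingale of $\phi(\mathbf x)$ has differences at most $2/k$. By Azuma's inequality,
$$\mathbb P\big[|\phi(\mathbf x)-U_\phi(S)|>\gamma\big]\le2e^{-\gamma^2k/8}<1/M.$$
So for any $M$ queries, some tuple is within $\gamma$ on all of them, and it survives. There are therefore fewer than $H$ positive outcomes, and Lemma 1 applies. □

## 4 A Lower Bound for Arbitrary Reuse Methods

The following is our main result.

**Theorem 1.** *There is an absolute constant $c\in(0,0.1)$ with the following property. Let $48\ln n\le k\le n$, $|X|\ge n^{18}$ and $k^{-1/2}\le\tau\le c$. If a mechanism with $n$ samples is $\tau$-accurate for $M$ adaptive low-sensitivity $k$-wise queries, then*
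$$n-k+\tau k\ \ge\ \frac{c}{\tau\ln^{3/2}n}\,\sqrt{\min\Big\{M,\ \frac{k\ln|X|}{\ln^2n}\Big\}}.\tag{1}$$

The left side of (1) is at most $n$. It is at most $2\tau n$ when there are no more than $\tau k$ spare samples, and this is the source of the second factor of $1/\tau$.

The proof starts from the interactive fingerprinting attack of Hardt and Ullman [9] and Steinke and Ullman [20]. The analyst hides the queries behind one-time pads, keeps a score for each point of the population, and retires points whose scores grow large. Nissim et al. [15] used such scores to separate empirical values from population values. That separation alone does not make a mechanism fail, as [8] shows. We add three ingredients.

1. Each round encodes a linear regression problem with up to about $k/\log n$ coefficients. Each coefficient becomes a low-sensitivity query, yet the round uses only $O(\log n)$ bits of pad per point.
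2. We project the error vector onto a convex body before scoring. This bounds the score that a point can gain in one round, while the total score of the sample stays large.
3. The last query shares a secret among points with low scores. A fresh $k$-tuple holds enough shares to recover it, but the overfitted sample does not.

Score attacks on regression appear in Cai, Wang and Zhang [3], and fingerprinting in batches appears in Lyu and Talwar [12]. The secret sharing scheme is Shamir's [18].

We develop the three ingredients in turn and then prove the theorem. Write $\ell=\ln n$. Since $n\ge k\ge c^{-2}$, we may assume that $n$ and $k$ exceed any given absolute constant.

### 4.1 Regression Coefficients as Low-Sensitivity Queries

Fix an integer $1\le m\le k/(48\ell)$. Put $L=2m$ and $\theta=c_K^2/16$. There is a matrix $W\in\mathbb R^{L\times m}$, with rows $w_1,\dots,w_L$, such that

- **(W1)** $W^\top W=L\,I_m$;
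- **(W2)** every entry of $W$ is $O(\sqrt\ell)$ in absolute value;
- **(W3)** if $x$ is in the range of $W$ and $J\subseteq[L]$ has $|J|\le4\theta L$, then $\|x_{J^c}\|\ge(c_K/2)\|x\|$.

Indeed, take $\sqrt L$ times a uniformly random orthonormal $m$-frame. Each entry exceeds $t$ in absolute value with probability at most $2e^{-t^2/2}$, so (W2) holds with probability at least $3/4$. On the event of Lemma 4,
$$\sqrt L\,\|x_{J^c}\|\ge\|x\|_1-\sqrt{|J|}\,\|x\|\ge(c_K/2)\sqrt L\,\|x\|,$$
which is (W3).

Let $Y$ be the set of multiples of $1/n$ in $[-n^2,n^2]$. Let $\Sigma=([L]\times Y)\cup\{\bot\}$, so that $|\Sigma|\le n^5$. For $z\in\mathbb R^m$, a *$z$-symbol* is generated as follows. Draw $j$ uniformly from $[L]$ and $e\sim\mathcal N(0,1)$, put $y=\langle w_j,z\rangle+e$, and output $j$ together with the element of $Y$ nearest to $y$.

Write $[x]_\theta$ for the point of $[-\theta,\theta]$ nearest to $x$.

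**Lemma 5.** *There are a number $10\le\Gamma=O(\ell)$ and functions $\psi_1,\dots,\psi_m:\Sigma^k\to[0,1]$ of sensitivity $1/k$ with the following property. If $\|z\|\le n$ and $\mathbf v$ consists of $k$ independent $z$-symbols, then for every $t\in[m]$,*
$$\Big|\mathbb E\,\psi_t(\mathbf v)-\tfrac12-[z_t/\Gamma]_\theta\Big|\le\frac1{2\sqrt k}.$$

*Proof.* Put $\mu=k/L\ge24\ell$ and $\rho=8\sqrt\ell+2$. For a tuple in which every row index occurs, let $\bar y_j$ be the mean of the values with row index $j$, and let $\hat z=W^\top\bar y/L$. Then $W\hat z=P\bar y$, where $P=WW^\top/L$ is an orthogonal projection.

Call a tuple *regular* if it contains no $\bot$, every row index occurs at least $\mu/2$ times, and each of its symbols $(j,y)$ satisfies $|y-\langle w_j,\hat z\rangle|\le\rho$.

We first show that $\hat z_t$ is Lipschitz on regular tuples. Take two regular tuples at Hamming distance $d\le2\theta k$, and mark the quantities of the second with primes. Put
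$$g=\bar y-\bar y',\qquad x=W(\hat z-\hat z')=Pg,\qquad \xi=g-x.$$
Then $\xi\perp x$ and $\|\xi\|_\infty\le2\rho$. Let $J$ be the set of row indices that occur at no position where the tuples agree. Each such index accounts for at least $\mu/2$ disagreements, so $|J|\le2d/\mu\le4\theta L$.

Let $j\notin J$, and let $d_j$ count the disagreeing positions at which the first tuple has row index $j$. The values of that tuple in row $j$ lie in an interval of length $2\rho$. Hence $\bar y_j$ differs from the mean of the shared values in row $j$ by at most $\min\{2\rho,\,4\rho d_j/\mu\}$. The same argument applies to the second tuple. Summing over $j$ gives
$$\|g_{J^c}\|_\infty\le4\rho,\qquad\|g_{J^c}\|_1\le8\rho d/\mu.$$

Since $\langle\xi,x\rangle=0$,
$$\|x_{J^c}\|^2=\langle g_{J^c},x_{J^c}\rangle+\langle\xi_J,x_J\rangle\le\big(\|g_{J^c}\|+\|\xi_J\|\big)\|x\|=O\big(\rho\sqrt{d/\mu}\big)\,\|x\|.$$
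By (W3), $\|x\|=O(\rho\sqrt{d/\mu})$. Therefore
$$\|g_J\|_1\le\sqrt{|J|}\,\|x\|+2\rho|J|=O(\rho d/\mu).$$
Now (W2) gives
$$|\hat z_t-\hat z'_t|\le O(\sqrt\ell)\,\|g\|_1/L\le\Gamma d/k$$
for a suitable $10\le\Gamma=O(\ell)$.

Define $F_t=\frac12+[\hat z_t/\Gamma]_\theta$ on regular tuples. We have shown that $|F_t-F_t'|\le d/k$ when $d\le2\theta k$. For larger $d$ this holds because $|F_t-F_t'|\le2\theta$. Following McShane [13], set
$$\psi_t(\mathbf v)=\min\Big\{1,\ \min_{\mathbf v'\text{ regular}}\big(F_t(\mathbf v')+\operatorname{dist}(\mathbf v,\mathbf v')/k\big)\Big\}.$$
This function has sensitivity $1/k$ and agrees with $F_t$ on regular tuples.

Now draw $k$ independent $z$-symbols. By the Chernoff bound, every row index occurs at least $\mu/2$ times, except with probability $Le^{-\mu/8}\le n^{-2}$. Condition on such row indices, and let $\bar e_j$ be the mean noise in row $j$.

Each noise variable and each coordinate of $P\bar e$ is a centered Gaussian of variance at most $1$. All of them are at most $4\sqrt\ell$ in absolute value, except with probability $4n^{-7}$. In that case every $y$ lies in $[-n^2,n^2]$, because $\|w_j\|\le\sqrt L$. Rounding then moves each value by at most $1/n$, each coordinate of $W\hat z$ by at most $\sqrt L/n\le1$, and $\hat z_t$ by at most $1/n$. Before rounding, the residual of a symbol is $e-(P\bar e)_j$. So the tuple is regular.

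Finally, before rounding, $\hat z_t-z_t=(W^\top\bar e)_t/L$ has variance at most $2/(\mu L)=2/k$. The quantity in the statement is therefore at most
$$\frac{\sqrt{2/k}+1/n}{\Gamma}+\frac1n\le\frac1{2\sqrt k}.\qquad\square$$

### 4.2 Fingerprinting with a Projected Error

If $a$ estimates $z$, the usual score of an observation with row $w$ and noise $e$ is $\langle a-z,w\rangle e$. This can be as large as $\|a-z\|\,\|w\|\,|e|$, so a mechanism might load the whole score onto a few points. To prevent this, let $\Pi$ be the Euclidean projection onto the convex set
$$K=\{x\in\mathbb R^m:\ \|x\|\le1/2,\ \ |\langle w_j,x\rangle|\le1\text{ for all }j\}.$$

**Lemma 6.** *Let $\alpha,\sigma>0$, and let $u_1,\dots,u_q$ be any $q\le n$ rows of $W$, with repetitions allowed. Draw $z\sim\mathcal N(0,\sigma^2I_m)$, and let $y_i=\langle u_i,z\rangle+e_i$ with independent $e_i\sim\mathcal N(0,1)$. Let $a\in\mathbb R^m$ be any measurable function of $(y_1,\dots,y_q)$, and put*
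$$\Psi=\Pi\Big(\frac{a-z}{8\alpha\sqrt m}\Big).$$
*Then*
$$\sum_{i=1}^q\langle\Psi,u_i\rangle e_i=\eta+\frac{\langle\Psi,z\rangle}{\sigma^2}+\zeta,$$
*where*

1. *almost surely $\eta\ge0$, and $\eta\ge\sqrt m/(16\alpha)$ whenever $\|a-z\|\le3\alpha\sqrt m$;*
2. *$\mathbb E\zeta=0$ and $\mathbb E\zeta^2\le n+1/(4\sigma^2)+1/(64\alpha^2)$.*

*Proof.* Condition on the $y_i$. This fixes $a$ and makes $z$ Gaussian, with some mean $z_0$ and precision matrix
$$A=\sigma^{-2}I_m+\sum_iu_iu_i^\top.$$
The gradient of its log-density is
$$-A(z-z_0)=\sum_iu_ie_i-z/\sigma^2.$$
View $\Psi$ as a function of $z$. It is $\lambda$-Lipschitz, with $\lambda=1/(8\alpha\sqrt m)$. Define
$$\eta=-\operatorname{div}\Psi,\qquad \zeta=-\langle\Psi,A(z-z_0)\rangle+\operatorname{div}\Psi.$$
These satisfy the stated identity.

Apply Lemma 3 to $G=A^{1/2}(z-z_0)$ and $f(G)=A^{1/2}\Psi(z)$. The Jacobian of $f$ is similar to that of $\Psi$. Hence $\mathbb E\zeta=0$ and
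$$\mathbb E\zeta^2=\mathbb E\,\Psi^\top A\Psi+\mathbb E\operatorname{tr}\big((D\Psi)^2\big)\le q+\frac1{4\sigma^2}+\lambda^2m,$$
where we used $\Psi\in K$. This proves the second claim.

For the first claim, note that $\eta=\lambda\operatorname{tr}D\Pi(v)$ at $v=\lambda(a-z)$. Almost surely $\Pi$ is differentiable at $v$. A projection onto a convex set is monotone, so $\langle D\Pi(v)h,h\rangle\ge0$ for every $h$. Thus $\eta\ge0$.

Suppose that $\|a-z\|\le3\alpha\sqrt m$, so that $\|v\|\le3/8$. Then $x=\Pi(v)$ has norm at most $3/8$, and the ball constraint is inactive. By (W1), the number of rows with $|\langle w_j,x\rangle|=1$ is at most $\|Wx\|^2=L\|x\|^2\le m/2$.

Let $E$ be the subspace orthogonal to these rows, so $\dim E\ge m/2$. For small $h\in E$, the point $x+h$ lies in $K$ and has the same active constraints as $x$. Hence $\Pi(v+h)=x+h$, and $D\Pi(v)$ is the identity on $E$. (This is the face-dimension calculation of Meyer and Woodroofe [14].) Together with monotonicity it gives $\operatorname{tr}D\Pi(v)\ge m/2$, so $\eta\ge\lambda m/2=\sqrt m/(16\alpha)$. □

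### 4.3 A Query That Needs Enough Shares

Let $p>N$ be a prime, let $B\subseteq[N]$, and let $h\ge0$ be an integer. For a tuple $\mathbf v\in([N]\times\mathbb F_p)^k$, define
$$\chi(\mathbf v)=\frac1k\max_f\ \big|\{i\in B:\ (i,f(i))\text{ occurs in }\mathbf v\}\big|,$$
where $f$ ranges over the polynomials over $\mathbb F_p$ of degree at most $h$ with $f(0)=1$.

**Lemma 7.** *The function $\chi$ is a low-sensitivity query. Let $f_0$ have degree at most $h$, and let $\mathbf v$ consist of pairs $(i,\,f_0(i)\mathbf 1[i\in B])$ for $k$ independent uniform indices $i\in[N]$. If $f_0(0)=1$, then $\mathbb E\chi(\mathbf v)\ge(|B|-k)/N$. If $f_0(0)=0$, then $\chi(\mathbf v)\le h/k$.*

*Proof.* Changing one entry changes each count by at most one. If $f_0(0)=1$, take $f=f_0$. Each index is a new element of $B$ with probability at least $(|B|-k)/N$. If $f_0(0)=0$, every candidate $f$ differs from $f_0$ and so agrees with it in at most $h$ places. □

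### Proof of Theorem 1

Suppose that (1) fails. We construct a distribution and an analyst against which the mechanism succeeds with probability less than $2/3$.

**Parameters.** Put
$$u=n-k+\tau k,\qquad Q=\min\Big\{M,\ \frac{k\ln|X|}{480\,\ell^2},\ n^3\Big\}.$$
We have $\sqrt n\le n-k+\sqrt k\le u\le n$. The failure of (1) gives
$$\frac{\sqrt Q}{\tau\ell^{3/2}}\ge\frac{u}{22c}.\tag{2}$$
When $Q=n^3$, this follows instead from $\tau\le c$ and $n\ge\ell^3$. Since $\tau u\ge\tau^2k\ge1$, we may assume that $Q\ge4$.

Let
$$m=\min\{\lfloor k/(48\ell)\rfloor,\ \lfloor Q/2\rfloor\},\qquad R=\lfloor Q/(2m)\rfloor\ge1.$$
Then $Q/4\le Rm\le M-1$. Take $W,\Sigma,\Gamma$ and $\psi_1,\dots,\psi_m$ from Section 4.1, and set
$$\alpha=\Gamma\tau,\quad\sigma=3200\alpha,\quad\Lambda=4\sqrt{R\ell},\quad N=n^4,\quad h=\lfloor(\tfrac12-4\tau)k\rfloor.$$
Since $\Gamma=O(\ell)$, inequality (2) implies, for small enough $c$,
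$$\frac{\sqrt{Rm}}{\alpha\sqrt\ell}\ge2^{14}u.\tag{3}$$

Choose a prime $p\in(N,2N]$, and identify $\Sigma$ with a cyclic group. We use the domain $[N]\times\Sigma^R\times\mathbb F_p$. The logarithm of its size is at most $(5R+9)\ell$. Either $R=1$, or $R\le48\ell Q/k\le\ln|X|/(10\ell)$. As $\ln|X|\ge18\ell$, this domain embeds in $X$. A query on it extends to $X$, with the same sensitivity, by mapping all unused points to one fixed point.

For each $i\in[N]$, draw an independent uniform key $\kappa_i=(\kappa_{i,1},\dots,\kappa_{i,R},\kappa_{i,*})$. Let $\mathcal D$ be uniform on the points $(i,\kappa_i)$. It suffices to bound the success probability on average over the keys. The analyst is Algorithm 1, which asks $Rm+1\le M$ queries.

---

**Algorithm 1.** An Analyst for Low-Sensitivity $k$-wise Queries

**Inputs.** The keys $\kappa_1,\dots,\kappa_N$.

1. Set $s_i\leftarrow0$ for all $i\in[N]$. An index is *active* while $|s_i|\le\Lambda$.
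2. **For** $r=1,\dots,R$:
   - (a) Draw $z\sim\mathcal N(0,\sigma^2I_m)$.
   - (b) For each active $i$, draw an independent $z$-symbol $v_i$, with row index $j_i$ and noise $e_i$. For inactive $i$, set $v_i=\bot$.
   - (c) Put $\omega_i=v_i+\kappa_{i,r}$. Decode any domain point $(i,\kappa')$ as $\omega_i-\kappa'_r$.
   - (d) For $t=1,\dots,m$, ask the query that applies $\psi_t$ to its $k$ decoded arguments. Set $a_t=\Gamma\cdot(\text{answer}-\frac12)$.
   - (e) Let $\Psi=\Pi\big((a-z)/(8\alpha\sqrt m)\big)$. For each active $i$, add $\langle\Psi,w_{j_i}\rangle e_i$ to $s_i$.
3. Put each $i$ in $B$ independently with probability $\frac12-s_i/(4\Lambda)$, truncated to $[0,1]$.
4. Draw a uniform bit $b$, and a uniform polynomial $f_0$ of degree at most $h$ with $f_0(0)=b$.
5. Put $\omega_i=f_0(i)\mathbf 1[i\in B]+\kappa_{i,*}$. Decode $(i,\kappa')$ as $(i,\omega_i-\kappa'_*)$, and ask the query that applies $\chi$ to its decoded arguments.

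---

Decoding acts on each argument separately, so all the queries are low-sensitivity. Let $I\subseteq[N]$ be the set of indices that occur in the sample.

**What the mechanism sees.** The *past* at round $r$ consists of the sample with its keys, the coins of the mechanism, and everything drawn or sent in earlier rounds. For $i\notin I$, the key $\kappa_{i,r}$ is independent of the past. Hence $(\omega_i)_{i\notin I}$ is uniform and independent of the past, of $z$, and of all row indices and noises in the round.

Condition on the past, on $(\omega_i)_{i\notin I}$, and on the row indices. Then $a$ is a function of the values $y_i=\langle w_{j_i},z\rangle+e_i$ for the active $i\in I$, so Lemma 6 applies to these observations. If we also condition on $z$ and the noises inside $I$, the score increments outside $I$ are independent centered Gaussians of variance at most $1$.

**Scores outside the sample.** By the maximal inequality for subgaussian martingales, some $i\notin I$ becomes inactive with probability at most
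$$2Ne^{-\Lambda^2/(2R)}=2n^{-4}.$$
Some noise variable exceeds $\Lambda$ in absolute value with probability at most $2NRe^{-\Lambda^2/2}\le2n^{-4}$. Each increment is at most $|e_i|$ in absolute value. So, except with probability $4n^{-4}$,
$$\text{at most $n$ indices become inactive, and $|s_i|\le2\Lambda$ for all $i$.}\tag{4}$$

The sum of the final scores outside $I$ has second moment at most $NR$. Except with probability $0.01$,
$$\Big|\sum_{i\notin I}s_i\Big|\le10\sqrt{NR}.\tag{5}$$

**The true answers.** Consider a round with at most $n$ inactive indices and $\|z\|\le n$, and condition on the past and on $z$. The value of its $t$-th query is
$$\mathbb E_{i_1,\dots,i_k\in[N]}\ \psi_t(v_{i_1},\dots,v_{i_k}).$$
As a function of the independent symbols $v_i$, this has sensitivity $1/N$. By McDiarmid's inequality, it is within $1/n$ of its mean except with probability $2e^{-2n^2}$.

Each of the $k$ indices is inactive or repeats an earlier one with probability at most $(n+k)/N$. Replacing the symbols at these positions by fresh ones shows that the mean is within $(n+k)/N$ of the expectation in Lemma 5.

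Since $\sigma=O(\ell)$, we have $\|z\|>n$ with probability at most $2me^{-n/(2\sigma^2)}$. There are at most $n^3$ queries. So, except with probability $0.01$, both (4) and the following hold:
$$\text{in each round, the $t$-th query has value within $\tau$ of $\tfrac12+[z_t/\Gamma]_\theta$ for all $t$.}\tag{6}$$

**Scores inside the sample.** Call a round *typical* if
$$\sum_t\big(z_t-\Gamma[z_t/\Gamma]_\theta\big)^2\le\alpha^2m.$$
By Markov's inequality, a round is atypical with probability at most
$$3200^2\ \mathbb E\Big(|G|-\frac{\theta}{3200\tau}\Big)_+^2,\qquad G\sim\mathcal N(0,1).$$
This is at most $0.01$ for small $c$. Hence at least half of the rounds are typical, except with probability $0.02$.

Let $\mathcal A$ be the event that the first $Rm$ answers are all within $\tau$ of their values. On $\mathcal A$ and (6), we have $|a_t-\Gamma[z_t/\Gamma]_\theta|\le2\alpha$ for each $t$. So $\|a-z\|\le3\alpha\sqrt m$ in every typical round.

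Sum the identity of Lemma 6 over the rounds. Its left side becomes $\sum_{i\in I}s_i$. The three terms on the right are bounded as follows.

- On the events just described, the terms $\eta$ sum to at least $R\sqrt m/(32\alpha)$.
- Since $\|\Psi\|\le1/2$, the terms $|\langle\Psi,z\rangle|/\sigma^2$ have expected sum at most $R\sqrt m/(2\sigma)$. Except with probability $0.02$, their sum is at most $25R\sqrt m/\sigma=R\sqrt m/(128\alpha)$.
- The terms $\zeta$ are martingale differences. Their second moments are at most $2n$, because $\alpha\ge10/\sqrt n$. Except with probability $0.02$, their sum is at most $10\sqrt{Rn}$ in absolute value. By (3) and $u\ge\sqrt n$, this is at most $R\sqrt m/(128\alpha)$.

Therefore, on $\mathcal A$ and outside the exceptional events,
$$\frac1{4\Lambda}\sum_{i\in I}s_i\ \ge\ \frac{R\sqrt m}{256\,\alpha\Lambda}=\frac{\sqrt{Rm}}{1024\,\alpha\sqrt\ell}\ \ge\ 16u.\tag{7}$$

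**The sample has too few shares.** On (4), no probability in step 3 is truncated. Given the scores, Chebyshev's inequality shows that $|B\cap I|$ is within $5\sqrt n$ of its mean and $|B\setminus I|$ is within $5\sqrt N$ of its mean, except with total probability $0.02$. By (7),
$$|B\cap I|\le\frac n2-16u+5\sqrt n\le\frac n2-11u\le\Big(\frac12-11\tau\Big)k.$$
By (5) and $\Lambda\ge\sqrt R$,
$$|B|\ge\frac{N-n}2-8\sqrt N.$$
These bounds imply the event
$$\mathcal E=\Big\{|B\cap I|\le h\ \text{ and }\ \frac{|B|-k}N\ge\frac12-\tau\Big\}.$$
The exceptional probabilities sum to at most $0.1$, so $\mathbb P[\mathcal A\setminus\mathcal E]\le0.1$.

**The last query.** Condition on the sample, on the coins of the mechanism, and on an outcome of steps 1–3 in $\mathcal E$. By Lemma 7, the last query has value at least $\frac12-\tau$ if $b=1$, and at most $\frac12-4\tau$ if $b=0$. An answer within $\tau$ therefore determines $b$.

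For either value of $b$, the values of $f_0$ at any $h$ or fewer distinct nonzero points are independent and uniform. Thus $(\omega_i)_{i\in I}$ is independent of $b$. The remaining $\omega_i$ are masked by keys that have not been used. So the mechanism's view is independent of $b$, and its last answer is accurate with conditional probability at most $1/2$.

In total, all answers are accurate with probability at most $0.1+0.5<2/3$. This contradiction proves the theorem. □

## 5 Matching Bounds

We now compare Theorem 1 with the baseline. The first result concerns the model of Bassily et al. [1], in which a query is a function of $n$ points.

**Theorem 2.** *Let $k=n\ge2$ and $|X|\ge n^{18}$. Let $\tau^*$ be the infimum of the tolerances for which some mechanism is accurate for $M$ adaptive low-sensitivity queries. Up to factors polynomial in $\log(nM)$,*
$$\tau^*\ \asymp\ \min\left\{1,\ \frac{M^{1/4}}{\sqrt n},\ \Big(\frac{\log|X|}{n}\Big)^{1/4}\right\}.$$

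In terms of the tolerance, this is the sample complexity $\min\{\sqrt M/\tau^2,\ \log|X|/\tau^4\}$ stated in the introduction.

*Proof.* The upper bound is Proposition 1. When $k=n$, its hypothesis on $k$ follows from its hypothesis on $n$ after enlarging the constant.

For the lower bound, a single query that estimates the bias of a coin gives $\tau^*=\Omega(n^{-1/2})$. This settles the case of bounded $n$, so assume that $n$ is large. Let $Q=\min\{M,\ n\ln|X|/\ln^2n\}$, and suppose that a mechanism is $\tau$-accurate with $\tau\le c$.

If $\tau\ge n^{-1/2}$, Theorem 1 gives $\tau^2\ge c\sqrt Q/(n\ln^{3/2}n)$, as required. Otherwise the mechanism is also $n^{-1/2}$-accurate, and Theorem 1 gives $Q=O(\ln^3n)$. In that case the bound $\Omega(n^{-1/2})$ suffices. □

The second result lets the mechanism hold any number of samples relative to the arity.

**Theorem 3.** *Fix $\tau\in(0,c]$. There is a constant $C=C(\tau)$ such that, if $k\ge C\ln(2M)$ and $|X|\ge(2kM)^C$, the least $n\ge k$ admitting a $\tau$-accurate mechanism is*
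$$\tilde\Theta\Big(k+\sqrt{\min\{M,\ k\log|X|\}}\Big).$$

*Proof.* Proposition 1 gives the upper bound. In particular, the least $n$ is $O_\tau(k+M)$. For large $C$, this $n$ satisfies the hypotheses of Theorem 1. The lower bound follows from $n\ge k$ and $n\ge n-k+\tau k$. □

The attack needs little adaptivity when there are few queries. If $M\le k/(48\ln n)$, then $R=1$. Algorithm 1 then asks one non-adaptive batch followed by a single query that depends on the answers.

One range remains unresolved. When $\tau$ is small and $n-k$ is much larger than $\tau k$, our bounds can differ by a factor of up to $1/\tau$. In the range of Theorem 1, any polynomial improvement over the private rate requires $\tilde\Omega\big(\sqrt{\min\{M,k\log|X|\}}/\tau\big)$ samples beyond the first $k$. We do not know whether that many are enough.

## References

1. Bassily, R., Nissim, K., Smith, A., Steinke, T., Stemmer, U., Ullman, J.: Algorithmic stability for adaptive data analysis. SIAM J. Comput. **50**(3), STOC16-377–STOC16-405 (2021)
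2. Bellec, P.C., Zhang, C.H.: Second-order Stein: SURE for SURE and other applications in high-dimensional inference. Ann. Statist. **49**(4), 1864–1903 (2021)
3. Cai, T.T., Wang, Y., Zhang, L.: The cost of privacy: optimal rates of convergence for parameter estimation with differential privacy. Ann. Statist. **49**(5), 2825–2850 (2021)
4. Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., Roth, A.: Preserving statistical validity in adaptive data analysis. In: STOC (2015)
5. Dwork, C., Roth, A.: The algorithmic foundations of differential privacy. Found. Trends Theor. Comput. Sci. **9**(3–4), 211–407 (2014)
6. Feldman, V., Ghazi, B.: On the power of learning from k-wise queries. In: ITCS (2017)
7. Feldman, V., Steinke, T.: Generalization for adaptively-chosen estimators via stable median. In: COLT (2017)
8. Gribelyuk, E., Lin, H., Lyu, X., Majid, M., Woodruff, D.P., Yu, H., Zhou, S.: Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699 (2026)
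9. Hardt, M., Ullman, J.: Preventing false discovery in interactive data analysis is hard. In: FOCS (2014)
10. Kashin, B.S.: Diameters of some finite-dimensional sets and classes of smooth functions. Izv. Akad. Nauk SSSR Ser. Mat. **41**(2), 334–351 (1977)
11. Kearns, M.J.: Efficient noise-tolerant learning from statistical queries. J. ACM **45**(6), 983–1006 (1998)
12. Lyu, X., Talwar, K.: Fingerprinting codes meet geometry: improved lower bounds for private query release and adaptive data analysis. arXiv:2412.14396 (2024)
13. McShane, E.J.: Extension of range of functions. Bull. Amer. Math. Soc. **40**(12), 837–842 (1934)
14. Meyer, M., Woodroofe, M.: On the degrees of freedom in shape-restricted regression. Ann. Statist. **28**(4), 1083–1104 (2000)
15. Nissim, K., Smith, A., Steinke, T., Stemmer, U., Ullman, J.: The limits of post-selection generalization. In: NeurIPS (2018)
16. Reyzin, L., Tu, D.: On sample reuse methods for answering k-wise statistical queries. In: IWCIA/ISAIM 2024. LNCS, vol. 14494, pp. 136–149 (2024)
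17. Roth, A., Roughgarden, T.: Interactive privacy via the median mechanism. In: STOC (2010)
18. Shamir, A.: How to share a secret. Commun. ACM **22**(11), 612–613 (1979)
19. Stein, C.M.: Estimation of the mean of a multivariate normal distribution. Ann. Statist. **9**(6), 1135–1151 (1981)
20. Steinke, T., Ullman, J.: Interactive fingerprinting codes and the hardness of preventing false discovery. In: COLT (2015)
21. Szarek, S.J.: On Kashin's almost Euclidean orthogonal decomposition of $\ell_n^1$. Bull. Acad. Polon. Sci. Sér. Sci. Math. Astronom. Phys. **26**(8), 691–694 (1978)
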